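# The first levels of sparse Pauli Hamiltonians with multiscale couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universality class of the first levels has been associated with dense ensembles, which have exponentially many random parameters and a pinned spectral edge. We prove that its level statistics and state geometry also occur in sparse ensembles. We consider sums of independent, uniformly random Pauli strings on $n$ qubits, $D=2^n$. Each coupling must be smaller, by a fixed power of $n$, than either $D^{-1/6}$ or the combined strength of the weaker couplings. Polynomially many terms suffice if the couplings span an exponentially wide range; for equal couplings we need $D^{1/3}\,\mathrm{poly}(n)$ terms. The lowest excitation energies converge to those of the Airy process. The quantum geometric tensors of the first levels under independent random perturbations converge to their Gaussian unitary law. This holds even in examples whose edge fluctuates over exponentially many level spacings. The strings are not few-body operators.

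---

*Introduction:—* Altland, van der Heijden, Micklitz, Rozali and Telles de Miranda [1] identified a "universality class of the first levels" (UFL) at the spectral edge of random matrices and two-dimensional gravity. Its levels have Airy statistics with spacing $D^{-2/3}$. Its states are unusually rigid, with fidelity susceptibility of order $D^{1/3}$, compared with $D$ in the bulk (see also [3]).

Following [2], they distinguish dense systems from sparse ones, which have only polynomially many parameters in $\log D$. They expect individual sparse systems to have a similar edge structure, but argue that fluctuations of the edge erase it on average. They regard the resulting mismatch between gravity and microscopic Hamiltonians as an unresolved problem of holography. This raises two questions. Do the first levels of a sparse Hamiltonian belong to the UFL? If so, which signatures survive averaging?

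Earlier rigorous work on these models concerns coarser scales. For polynomially many random Pauli strings, the norm and density of states are known to inverse polynomial accuracy [4], by comparison methods related to [5]. For the SYK model there are results on the leading position of the edge [6] and a local law [7]. Tracy–Widom fluctuations about a random edge are known for sparse random graphs [8], but those ensembles have more random parameters than states.

Here we answer both questions for random Pauli Hamiltonians with multiscale couplings. Their first levels belong to the UFL. Excitation energies and state geometry keep their dense-system distributions over the whole ensemble, provided that levels are labelled by their order rather than by their absolute energy.

*Model and result:—* Let $P_1,\dots,P_M$ be independent and uniform on the signed Pauli strings $\pm\{I,X,Y,Z\}^{\otimes n}$, with $M\le D^2$. For nonzero real couplings define

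$$
H=\sum_{a=1}^M J_aP_a,\qquad \sum_aJ_a^2=1. \tag{1}
$$

We assume that, in some ordering of the terms,

$$
J_a^2\le n^{-200}\max\Big\{\sum_{b\ge a}J_b^2,\ D^{-1/3}\Big\}\qquad\text{for every }a. \tag{2}
$$

The exponent 200 is not optimized. The scale $D^{-1/3}$ is the inverse of the susceptibility found in [1]: a term with $J_a^2\ll D^{-1/3}$ should barely rotate a UFL state. Condition (2) allows much stronger terms, as long as enough weaker ones follow them. Three examples are:

1. Independent Gaussian couplings with standard deviations proportional to $e^{-a/L}$, where $L=n^{202}$ and $M=nL$.
2. Independent, identically distributed couplings, log-uniform on $[D^{-1},1]$, with $M=n^{202}$.
3. Equal couplings, the ensemble of [4], with $n^{200}D^{1/3}\le M\le D^2$.

The first two are sparse in the sense of [1] and, after normalization, satisfy (2) with probability tending to one. In the first, the ground state energy is spread over exponentially many level spacings. We verify these statements at the end of the Supplemental Material.

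Let $E_1\le E_2\le\cdots$ be the levels of $H$, with eigenvectors $|j\rangle$. For the family $H+\sum_\alpha\lambda_\alpha V_\alpha$, the quantum geometric tensor of a simple level is

$$
g^{(j)}_{\alpha\beta}=\sum_{l\ne j}\frac{\langle j|V_\alpha|l\rangle\langle l|V_\beta|j\rangle}{(E_l-E_j)^2}. \tag{3}
$$

Its diagonal entries are the fidelity susceptibilities.

Matrices from the Gaussian unitary ensemble (GUE) have entries of variance $1/D$. We write $\mathfrak a_1<\mathfrak a_2<\cdots$ for the Airy process, oriented as the limit of $D^{2/3}(E_j+2)$ in the GUE.

**Theorem.** *Assume (1) and (2), and let $n\to\infty$.*

*(a) There is a random energy $E_*$, determined by the spectrum of $H$, such that*

$$
D^{2/3}(E_j-E_*)\longrightarrow\mathfrak a_j
$$

*in distribution, jointly for finitely many $j$. In particular, $D^{2/3}(E_j-E_1)\to\mathfrak a_j-\mathfrak a_1$.*

*(b) Fix $r$. Let $V_1,\dots,V_r$ be independent of each other and of $H$, each a GUE matrix or a copy of $H$. Jointly with (a),*

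$$
D^{-1/3}g^{(j)}_{\alpha\beta}\longrightarrow\sum_{l\ne j}\frac{\overline{\chi^\alpha_{lj}}\,\chi^\beta_{lj}}{(\mathfrak a_l-\mathfrak a_j)^2}. \tag{4}
$$

*The variables $\chi^\alpha_{lj}=\overline{\chi^\alpha_{jl}}$, $j<l$, are independent standard complex Gaussians, independent of $\mathfrak a$.*

*(c) For fixed $j$, with probability tending to one, the fidelity susceptibility of $|j\rangle$ is at most $n^{16}D^{1/3}$ for all $4^n$ Pauli perturbations simultaneously.*

The limits in (a) and (b) are those of the GUE. Part (c) includes single-qubit fields and the strings that occur in $H$ itself.

*The comoving resolvent:—* A single term can move the edge by exponentially many level spacings, so we work in a frame attached to the spectrum. Write $\operatorname{tr}=D^{-1}\operatorname{Tr}$ and $\|A\|_p=(\operatorname{tr}|A|^p)^{1/p}$. For Hermitian $A$ and $u>0$, there is a unique $z<\min\operatorname{spec}A$ such that

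$$
G(A,u):=(A-z)^{-1}\qquad\text{satisfies}\qquad \operatorname{tr}G^2=1/u. \tag{5}
$$

This is the edge subordination point for free convolution with a semicircle of variance $u$ [9]. The matrix $G(A,u)$ is unchanged when a constant is added to $A$. At a square-root edge it resolves energies of order $u^2$.

We add the terms one at a time, with

$$
H_a=\sum_{b\le a}J_bP_b,\qquad u_a=\sum_{b>a}J_b^2,\qquad h_a=J_{a+1}^2/u_a.
$$

Let $a_*$ be the first index with $u_a\le n^5D^{-1/3}$, and abbreviate $H_*=H_{a_*}$ and $u_*=u_{a_*}$. Since $u_{a+1}=(1-h_a)u_a$, condition (2) gives

$$
h_a\le n^{-200}\ \ (a<a_*),\qquad \sum_{a<a_*}h_a\le n,\qquad Du_*^3\sim n^{15},\qquad J_b^2\le n^{-200}u_*\ \ (b>a_*). \tag{6}
$$

We will continue $z$, and hence $G$, analytically to non-Hermitian $A$. Call a matrix with $\operatorname{tr}G^2=1/u$ *regular* if

$$
\|G\|\le200|u|^{-2},\qquad \|G\|_2^2\le2|u|^{-1},\qquad |u^3\operatorname{tr}G^3-1|\le\tfrac14. \tag{7}
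$$

Call it *tame* if (7) holds with the three right-hand sides doubled. The central estimate is the following.

**Proposition.** *There is an absolute constant $\varepsilon>0$ such that the following holds for large $n$. Let $B,Q$ be deterministic Hermitian matrices with $\|B\|\le n^3\sqrt{u_*}$ and $\|Q\|\le1$. With probability at least $1-e^{-n^3}$, the function*

$$
\zeta\mapsto G(H_*+B+\zeta Q,u_*)
$$

*continues holomorphically to $|\zeta|<\varepsilon\sqrt{u_*}$ and is regular there. With the same probability, $u_*^3\operatorname{tr}G(H_*,u_*)^3=1+O(n^{-2})$.*

An ordinary resolvent expansion gives a radius of order $u_*^2$. The exponentially larger radius $\sqrt{u_*}$ expresses the rigidity of the edge states.

*Flow of traces:—* For comoving resolvents $G_1,\dots,G_p$ with the same $u$, put

$$
\sigma=u^{2p-3}\operatorname{tr}(G_1\cdots G_p). \tag{8}
$$

Let $\sigma_{ij}$ be the corresponding quantity for the cyclic arc $G_i\cdots G_j$, including both endpoints and normalized according to its own length. As terms are added, these traces approximately obey

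$$
\frac{d\sigma}{d\log(1/u)}=\sum_{i<j}\sigma_{ij}\sigma_{ji}-(2p-3)\sigma. \tag{9}
$$

Traces of length at least four are damped, and those of length three are marginal. Only length two is unstable. That instability is the motion of the edge, and (5) removes it. Traces of length $2n$ control the operator norm.

To justify (9), we need analyticity in the direction of the next Pauli string. We obtain it from the same statement at a slightly coarser scale, treating the intervening terms as a fixed background $B$. The Appendix carries out this induction. In the Supplemental Material we replace the terms after $a_*$ by a GUE matrix and deduce the theorem.

Following resolvents along characteristics is an established method [10], and hierarchies of the form (9) appear in [11]. The final step uses Lindeberg replacement [12] and the exact kernel of the deformed GUE [13,14]. The ingredient introduced here is the analytic induction in the comoving frame, which needs only inverse polynomial accuracy at each scale.

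*Discussion:—* A pinned edge and rigid first states are separate properties. Example 1 has rigid states without a pinned edge. The distribution of its ground state susceptibility, taken over the whole ensemble, has the same limit as in the dense theory. Neither that observable nor the lowest excitation energies can distinguish dense from sparse systems in the limit.

The theorem does not supply a boundary dual of Jackiw–Teitelboim gravity. It also leaves open few-body interactions and polynomially many couplings of equal size. The proof uses the exact isotropy of uniform Pauli strings and fresh randomness at every scale.

---

## Appendix: Proof of the Proposition

Constants $c,C$ are absolute, and $n$ is large.

### Local continuation

**Lemma 1.** *There is $c_1\in(0,1)$ with the following property. Let $G=(A-z)^{-1}$ be regular at $u>0$, with $A$ not necessarily Hermitian. If $\|Y\|\le c_1u^2$ and $|u'-u|\le c_1u$, there is $z'$ such that $(A+Y-z')^{-1}$ is tame at $u'$. It depends holomorphically on the data, and agrees with (5) when $G>0$, $Y=Y^*$ and $u'>0$.*

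*Proof.* Put $d=z'-z$ and $\widetilde G=G(1+(Y-d)G)^{-1}$. For $|d|\le c_2u^2$, the Neumann series and (7) give

$$
\operatorname{tr}\widetilde G^2-1/u'=2d\operatorname{tr}G^3+O\big((c_1+c_2^2)/u\big).
$$

On $|d|=c_2u^2$ the first term has modulus at least $3c_2/(2u)$. Choose $c_2$ small and then $c_1\ll c_2$. By Rouché's theorem there is exactly one root in the disc, and it depends holomorphically on the data.

Since $\widetilde G=G(1+O(c_2))$ in operator norm, $\widetilde G$ is tame. For Hermitian data with $G>0$, uniqueness makes the root real, and $\widetilde G>0$. ∎

Fix Hermitian $B$ and $\mathbf Q=(Q_1,\dots,Q_s)$ with $\|Q_i\|\le1$. For $\zeta\in\mathbb C^s$ write $|\zeta|=\sum_i|\zeta_i|$. We use two events, both determined by $P_1,\dots,P_a$.

- $\mathcal S_a(B,\mathbf Q)$: the function $G(H_a+B+\zeta\cdot\mathbf Q,u_a)$ continues holomorphically to $|\zeta|<\varepsilon\sqrt{u_a}$ and is regular there.
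- $\mathcal A_a(B,\mathbf Q)$: for every signed Pauli string $P$, the function
$$
G(H_a+B+\zeta\cdot\mathbf Q+tP,\ u_a-t^2) \tag{10}
$$
continues holomorphically to $|\zeta|<\varepsilon\sqrt{u_a}$, $|t|<n^{-13}\sqrt{u_a}$, and is tame there.

Setting $P=P_{a+1}$ and $t=J_{a+1}$ in (10) advances the process by one step.

### One step

**Lemma 2.** *Let $a<a_*$ and condition on $P_1,\dots,P_a$ such that $\mathcal A_a$ holds. Put $u=u_a$ and $h=h_a$. Let $G_1,\dots,G_p$, $2\le p\le2n$, be values of (10) at $t=0$ and at any points of the $\zeta$-ball. Put*

$$
\Lambda=\max\{1,\ \max_i u^{2p-3}\|G_i\|_p^p\}.
$$

*The value of (8) after the next step is*

$$
\sigma^+=\sigma+h\Big[\sum_{i<j}\sigma_{ij}\sigma_{ji}-(2p-3)\sigma\Big]+\xi+h\rho, \tag{11}
$$

*where $\xi=\sigma^+-\mathbb E\sigma^+$ and*

$$
|\xi|,\,|\rho|\le n^{-10}\Lambda,\qquad \mathbb E|\xi|^2\le n^{-10}h\Lambda^2. \tag{12}
$$

*If $p=2$ and the two points are $\zeta,\bar\zeta$, then (12) holds with $\Lambda$ replaced by $4|\zeta|^2/(\varepsilon^2u)$.*

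*Proof.* Let $\phi(t)=(u-t^2)^{2p-3}\operatorname{tr}\prod_iG_i(t)$, so that $\sigma^+=\phi(J_{a+1})$.

*Taylor remainder.* Tameness and interpolation give $u^{2-3/p}\|G_i(t)\|_p\le C$. On the smaller disc $|t|\le n^{-13}\sqrt u/p$, the Schwarz lemma therefore gives

$$
u^{2-3/p}\|G_i(t)-G_i(0)\|_p\le C/p.
$$

By Hölder's inequality, $|\phi|\le C(\Lambda^{1/p}+C/p)^p\le C\Lambda$ on this disc. Cauchy's estimate shows that, for $k=1,2,3$, the Taylor terms of $\phi(J_{a+1})$ of order at least $k$ have total modulus at most

$$
C\Lambda\,(n^{14}\sqrt h)^k. \tag{13}
$$

*First order.* Uniform signed Pauli strings satisfy

$$
\mathbb EP=0,\qquad \mathbb E\,PAP=\operatorname{tr}A,\qquad \mathbb E\,P\operatorname{tr}(PA)=D^{-2}A. \tag{14}
$$

These are also the first two moments of the GUE. Differentiating $\operatorname{tr}G_i(t)^2=(u-t^2)^{-1}$ at zero gives

$$
G_i'=-G_i\mathring P_iG_i,\qquad \mathring P_i=P-\operatorname{tr}(P\Theta_i),\qquad \Theta_i=G_i^3/\operatorname{tr}G_i^3.
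$$

By tameness, $\|\Theta_i\|\le Cu^{-3}$ and $\|\Theta_i\|_1\le C$. Thus $\phi'(0)=\operatorname{tr}(PA)$ for a matrix $A$ independent of $P$, with $\|A\|_1\le Cpu^{-2}\Lambda$. Its mean is zero. Since $\|A\|_2^2\le D\|A\|_1^2$,

$$
J_{a+1}^2\,\mathbb E|\phi'(0)|^2=huD^{-2}\|A\|_2^2\le\frac{Chp^2\Lambda^2}{Du^3}\le Cn^{-13}h\Lambda^2. \tag{15}
$$

*Second order.* From (14), $\mathbb E\,\mathring P_iA\mathring P_j=\operatorname{tr}A+\mathcal E_{ij}(A)$, where

$$
\mathcal E_{ij}(A)=D^{-2}\big[\operatorname{tr}(\Theta_i\Theta_j)A-\Theta_jA-A\Theta_i\big].
$$

This map has norm at most $CD^{-2}u^{-3}$ on every Schatten class.

Dropping the index, $\frac12G''=G\mathring PG\mathring PG+\frac12z''G^2$. Hence, for some scalar $\kappa$,

$$
\tfrac12\mathbb EG''=\kappa G^2+G\mathcal E(G)G.
$$

The second derivative of the constraint reads $\operatorname{tr}(GG'')+\operatorname{tr}(G'^2)=u^{-2}$. On the other hand,

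$$
\mathbb E\operatorname{tr}(G'^2)=u^{-2}+\operatorname{tr}\big(G^2\mathcal E(G^2)\big).
$$

The leading terms cancel. Using $\|G\|_4^4\le Cu^{-5}$ and $|\operatorname{tr}G^3|\ge u^{-3}/2$, we get $|\kappa|\le CD^{-2}u^{-5}$. It follows that

$$
\|\mathbb EG''\|_p\le CD^{-2}u^{-7}\|G\|_p.
$$

A term with one derivative on $G_i$ and one on $G_j$ has mean $\operatorname{tr}(G_i\cdots G_j)\operatorname{tr}(G_j\cdots G_i)$, up to an error of at most $CD^{-2}u^{-7}\prod_l\|G_l\|_p$. Including the derivative of the prefactor,

$$
\frac u2\,\mathbb E\phi''(0)=\sum_{i<j}\sigma_{ij}\sigma_{ji}-(2p-3)\sigma+O\big(p^2(Du^3)^{-2}\Lambda\big).
$$

Together with (6), (13) and (15), this proves (11) and (12).

*Length two.* Use the points $\theta\zeta$ and $\theta\bar\zeta$, where $\theta\in\mathbb C$ and $|\theta||\zeta|<\varepsilon\sqrt u$. The constraint (5) gives

$$
\sigma-1=-\tfrac u2\operatorname{tr}(G_1-G_2)^2. \tag{16}
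$$

So $\sigma-1$ and $\sigma^+-1$ are holomorphic in $\theta$ and vanish to second order at zero. The bracket in (11) is $\sigma^2-\sigma$, so $\xi$ and $\rho$ have the same property.

Throughout this disc $\Lambda\le4$. Apply the Schwarz lemma at $\theta=1$, both pointwise and in $L^2$ over $P$. This gives the last assertion. ∎

### Many steps

**Lemma 3.** *For a sufficiently small absolute $\varepsilon$, the following holds. If $\|B\|\le2/n$, $s\le n^2$ and $a\le a_*$, then*

$$
\mathbb P\big(\mathcal A_b\text{ holds for all }b<a,\text{ but }\mathcal S_a\text{ fails}\big)\le e^{-n^4}.
$$

*For $B=0$, the bound also holds if $\mathcal S_a$ is required to include $u_a^3\operatorname{tr}G(H_a,u_a)^3=1+O(n^{-2})$.*

*Proof.* Fix $|\zeta|<\varepsilon\sqrt{u_a}$ and follow $G=G(H_b+B+\zeta\cdot\mathbf Q,u_b)$ for $b=0,\dots,a$. Its adjoint is the value at $\bar\zeta$, so Lemma 2 applies to every word in $G,G^*$. Set

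$$
w=u_b\operatorname{tr}(GG^*)-1\ge0.
$$

The words $G^2$ and $G^{*2}$ have $\sigma=1$ exactly.

*Initial values.* We have $G(0,1)=I$. At $b=0$, Lemma 1 and Cauchy's estimate give $\|G-I\|\le C(\varepsilon+1/n)$ and $\|G-G^*\|\le C|\zeta|$. By (16), $w\le C_1|\zeta|^2$, with $C_1\ge1$ independent of $\varepsilon$.

Fix $\varepsilon\le c_1/4$ so that initially $\|G-I\|\le0.01$, and $2C_1\varepsilon^2\le0.01$. In particular $\mathcal S_0$ holds.

*Stopping.* Put $\beta_2=\beta_3=2$ and

$$
\beta_p=10\sum_{l=3}^{p-1}\beta_l\beta_{p+2-l}\qquad(p\ge4).
$$

For $p\ge3$ this gives $\beta_p=2\cdot20^{p-3}\mathrm{Cat}_{p-3}$, where $\mathrm{Cat}$ denotes the Catalan numbers. Thus $\beta_{p+1}\le80\beta_p$ and $\beta_p\le80^p$.

Stop at $a$, or earlier as soon as $\mathcal A_b$ or one of the following bounds fails:

$$
u_bw\le2C_1|\zeta|^2,\qquad |\sigma|\le\beta_p\quad\text{for all words of length }3\le p\le2n. \tag{17}
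$$

Before stopping, $w\le0.01\,u_a/u_b$. Since $h_b/u_b\le1/u_{b+1}-1/u_b$, we also have $\sum_b h_bw\le0.01$.

Moreover $\Lambda\le9\beta_p$. For even $p$ this follows from the alternating word. For odd $p$ it follows by Cauchy–Schwarz between $p-1$ and $p+1$.

Freedman's inequality [15] states that a real martingale with increments bounded by $R$ and predictable variation at most $v$ ever moves by $y$ with probability at most $2e^{-y^2/(2v+2Ry)}$. Apply it to the real and imaginary parts of the stopped sums of $\xi/\beta_p$. For length two and $\zeta\ne0$, use $u_{b+1}\xi/|\zeta|^2$.

By (6) and (12), we can take $R=Cn^{-10}$ and $v=Cn^{-9}$. There are at most $2^{2n+1}$ words. Outside an event of probability $e^{-cn^5}$, all these sums stay below $n^{-2}$ in modulus. We show that (17) then holds at the stopping time too.

*Length two.* Equation (11) becomes

$$
u^+w^+=(1-h^2)uw+(1-h)h\,uw^2+u^+(\xi+h\rho).
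$$

Summing gives $uw\le(C_1+0.02C_1+o(1))|\zeta|^2$, as required.

*Length three.* The bracket in (11) has modulus at most $3w|\sigma|\le6w$. Hence $\sigma$ moves by at most $0.06+O(n^{-2})$, and $|\sigma-1|\le0.1$.

For the word $G^3$ the bracket vanishes. When $B=0$ and $\zeta=0$, this gives $\sigma=1+O(n^{-2})$.

*Length $p\ge4$.* Each of the $p$ cyclically adjacent pairs contributes $\sigma$ times a two-letter trace. The bracket is therefore $-\lambda\sigma+f$, where

$$
0.24p\le0.99p-3\le\lambda\le p,\qquad |f|\le\frac p2\sum_{l=3}^{p-1}\beta_l\beta_{p+2-l}=\frac{p\beta_p}{20}.
$$

Subtract the accumulated martingale from $\sigma$ and call the result $\widetilde\sigma$. Then

$$
|\widetilde\sigma^+|\le(1-h\lambda)|\widetilde\sigma|+h\lambda\beta_p/4.
$$

Initially $|\widetilde\sigma|\le1.01^p\le\beta_p/4$, and this bound persists. Thus $|\sigma|\le\beta_p/2$.

*Conclusion.* If all $\mathcal A_b$ with $b<a$ hold, the bounds (17) reach time $a$. The alternating word of length $2n$ gives

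$$
\|G\|\le(D\beta_{2n}u_a^{3-4n})^{1/(2n)}\le114\,u_a^{-2}.
$$

All three bounds in (7) now hold with room to spare.

Finally, take a union bound over a $D^{-10}$-net of the $\zeta$-ball, of size $e^{O(n^3)}$. On $\mathcal A_{a-1}$, the function $G$ at time $a$ is holomorphic and tame on the whole ball. The derivative formula in Lemma 2 gives $\|\partial_{\zeta_i}G\|\le Cu_a^{-4}\le CD^2$. Regularity therefore extends from the net to the ball. ∎

### Closing the induction

It remains to supply the events $\mathcal A_a$.

If $u_a\ge n^{-8}$, then $n^{-13}\sqrt{u_a}\le u_a^2/n$. Lemma 1 gives

$$
\mathcal S_a(B,\mathbf Q)\subset\mathcal A_a(B,\mathbf Q). \tag{18}
$$

If $u_a<n^{-8}$, let $a^-$ be the last index with $u_{a^-}\ge(1+c_1/2)u_a$. On the domain of (10),

$$
|\zeta|+|t|<\varepsilon\sqrt{u_{a^-}},\qquad |u_a-t^2-u_{a^-}|\le c_1u_{a^-}.
$$

Lemma 1, now with $Y=0$, gives

$$
\bigcap_P\mathcal S_{a^-}\big(B+H_a-H_{a^-},(\mathbf Q,P)\big)\subset\mathcal A_a(B,\mathbf Q). \tag{19}
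$$

The new background is independent of $H_{a^-}$, so we may condition on it.

For $u_a\le2n^{-8}$, call $(B,\mathbf Q)$ *admissible at $a$* if

$$
\|B\|\le n^3\sqrt{u_a},\qquad s\le1+\frac{\log(u_a/u_*)}{\log(1+c_1/2)}.
$$

Admissible data satisfy the hypotheses of Lemma 3, and remain admissible at earlier indices in this range.

The matrix Rademacher inequality [16] gives, for any set of terms,

$$
\mathbb P\Big(\Big\|\sum J_bP_b\Big\|>y\Big)\le2D\exp\Big(-\frac{y^2}{2\sum J_b^2}\Big). \tag{20}
$$

Take $y=n^3(\sqrt{u_{a^-}}-\sqrt{u_a})$. Then the data on the left of (19) are admissible at $a^-$, except with probability at most $e^{-n^4}$.

Let $\pi(a)$ be the supremum, over data admissible at $a$, of the probability that some $\mathcal S_b$ with $b\le a$, or some $\mathcal A_b$ with $b<a$, fails. Consider the first failure in the order $\mathcal S_0,\mathcal A_0,\mathcal S_1,\dots$. Lemma 3, (18) and (19) give

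$$
\pi(a)\le3Me^{-n^4}+2MD^2\max_{b<a,\ u_b<n^{-8}}\pi(b^-),
$$

where an empty maximum is zero.

Each use of this recursion increases $u$ by a factor of at least $1+c_1/2$. It therefore terminates after $O(n)$ uses, and

$$
\pi(a_*)\le e^{O(n^2)}e^{-n^4}\le e^{-n^3}.
$$

With the last assertion of Lemma 3, this proves the Proposition. ∎

---

## Supplemental Material: Proof of the Theorem

Throughout, $u=u_*$ and $k$ is a fixed integer on which constants may depend. By conditioning, the Proposition applies to random $B,Q$ that are independent of $H_*$.

### Replacing the weak terms

We compare $H$ with

$$
\widetilde H=H_*+\sqrt u\,W,
$$

where $W$ is an independent GUE matrix. First we construct smooth approximations to the excitation energies.

For Hermitian $A$, let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $G=G(A,u)$, so that $\gamma_j=(E_j(A)-z)^{-1}$. If $G$ is regular, then

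$$
\tfrac34u^{-3}\le\operatorname{tr}G^3\le k\|G\|^3/D+\gamma_k/u.
$$

Since $Du^3\to\infty$,

$$
\tfrac12u^{-2}\le\gamma_j\le200u^{-2}\qquad(j\le k). \tag{21}
$$

Put $m=n^{12}$ and $N_0=1$, and use exterior powers to define

$$
N_j=\big(\operatorname{Tr}(\wedge^jG)^m\big)^{1/m},\qquad y_j=D^{2/3}N_{j-1}/N_j.
$$

We have $1\le N_j/(\gamma_1\cdots\gamma_j)\le D^{j/m}$. As $D^{2/3}u^2\sim n^{10}$, regularity implies

$$
y_j=D^{2/3}(E_j-z)+O(1/n). \tag{22}
$$

To control the tail of (3), we also fix $R\ge1$ and define

$$
\begin{aligned}
Y_R&=D^{-4/3}\operatorname{Tr}\Big[G^2\big(1-D^{-2/3}(y_1-R)G\big)^{-2}\Big]\\
&=\sum_l\big(D^{2/3}(E_l-z)-y_1+R\big)^{-2}.
\end{aligned}
$$

Each expression in the last parentheses is at least $R$, because $N_1\ge\gamma_1$.

**Lemma 4.** *Let $\Phi(A)$ be a bounded function of $(y_2-y_1,\dots,y_k-y_1,Y_R)$ with three bounded continuous derivatives. Then $\mathbb E\Phi(H)-\mathbb E\Phi(\widetilde H)\to0$.*

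*Proof.* Suppose that $G(t)=G(A+tQ,u)$ is holomorphic and regular for $|t|<\varepsilon\sqrt u$. On $|t|\le n^{-13}\sqrt u$,

$$
\|G(t)-G(0)\|\le Cn^{-13}u^{-2}.
$$

By (21) and $D^{k/m}\le2$, the matrix $\wedge^jG$ changes by a relative amount $O(n^{-13})$ in the Schatten $m$-norm. Hölder's inequality then shows that the trace of its $m$th power changes by a relative amount $O(1/n)$. Thus $N_j(t)$ is holomorphic and equals $N_j(0)(1+O(n^{-13}))$.

The matrix $1-D^{-2/3}(y_1-R)G$ has an inverse of norm $O(n^{10})$ at $t=0$. It changes by only $O(n^{-13})$, so this bound persists on the disc. Hence $y_j$ and $Y_R$ are holomorphic there and bounded by $Cn^{15}$. For real $t$ in the disc of half the radius, Cauchy's estimate gives

$$
|\partial_t^3\Phi(A+tQ)|\le Cn^{84}u^{-3/2}. \tag{23}
$$

Now replace $J_bP_b$ by $J_bW_b$ for $b>a_*$, one term at a time, using independent GUE matrices $W_b$. At each replacement the other terms form $H_*+B$, with $B$ independent of $H_*$.

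Use (20), the standard bound $\mathbb P(\|W\|>3)\le e^{-cD}$, and the Proposition. They show that (23) holds for $Q=P_b$ and $Q=W_b/3$, outside an event of probability $O(e^{-n^3})$.

These exceptional events are negligible. For every Hermitian $A$, (5) gives

$$
\|G\|\le\sqrt{D/u},\qquad \operatorname{tr}G^3\ge u^{-3/2},\qquad \|G^{-1}\|\le2\|A\|+1.
$$

Implicit differentiation then bounds the first three derivatives of $\Phi$ by a fixed power of $D(1+\|A\|)$.

By (14), the Taylor terms through second order have equal expectations for $P_b$ and $W_b$. By (6), the total error is at most

$$
Cn^{84}u^{-3/2}\sum_{b>a_*}|J_b|^3+o(1)\le Cn^{-16}+o(1).\qquad∎
$$

### Edge states

Condition on $H_*$ satisfying the Proposition with $B=0$. Let $G=G(H_*,u)$, with eigenvalues $\gamma_l$, and put

$$
\Gamma=(\operatorname{Tr}G^3)^{1/3},\qquad \nu_l=\gamma_l/\Gamma.
$$

Then $\sum_l\nu_l^3=1$, $\nu_1\le Cn^{-5}$ and $u\Gamma/D=(1+o(1))D^{-2/3}$. Write the eigenvalues of $\widetilde H$ as

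$$
z-u\operatorname{tr}G+\frac{u\Gamma}{D}\,x_l,\qquad x_1\le x_2\le\cdots.
$$

**Lemma 5.** *The points $(x_1,\dots,x_k)$ converge in distribution to $(\mathfrak a_1,\dots,\mathfrak a_k)$. For $x\ge1$,*

$$
\mathbb E\,\#\{l:x_l\le x\}\le C(x^{3/2}+\nu_1x^2). \tag{24}
$$

*Proof.* The steepest descent argument is of the kind used in [14]. We include it because $u$ is only a power of $n$ above the microscopic scale. Define

$$
F(v)=\prod_l(1-\nu_lv)\,e^{\nu_lv+\nu_l^2v^2/2},\qquad \frac{F'(v)}{F(v)}=-\sum_l\frac{\nu_l^3v^2}{1-\nu_lv}. \tag{25}
$$

Since $\nu_1\to0$, $F(v)\to e^{-v^3/3}$ locally uniformly.

We use two exact formulas for a fixed matrix plus a GUE matrix [13]. We center their integration variables at $z$, scale them by $\Gamma$, and use $\operatorname{Tr}G^2=D/u$. They then state that the $x_l$ form a determinantal process with kernel

$$
K(x,y)=\frac1{(2\pi i)^2}\int dv\oint d\omega\,\frac{F(v)}{F(\omega)}\frac{e^{-xv+y\omega}}{v-\omega}, \tag{26}
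$$

and that

$$
\mathbb E\sum_le^{-sx_l}=-\frac1s\oint\frac{d\omega}{2\pi i}\frac{F(\omega-s)}{F(\omega)}. \tag{27}
$$

The $\omega$-contour surrounds the points $1/\nu_l$ counterclockwise. The $v$-contour is an upward vertical line to its left.

*Convergence.* By (25),

$$
\frac d{dr}\log|F(re^{i\vartheta})|=-\sum_l\nu_l^3r^2\,\frac{\cos3\vartheta-\nu_lr\cos2\vartheta}{|1-\nu_lre^{i\vartheta}|^2}.
$$

This is at most $-cr^2/(1+r)$ for $\vartheta=\pm2\pi/3$, and at least $cr^2/(1+r)$ for $\vartheta=\pm\pi/5$.

Move the $v$-contour to the first pair of rays and the $\omega$-contour to the second. The Gaussian factor in $F$ permits both deformations. Inside the unit disc, replace each pair of rays by its vertical chord.

Dominated convergence now turns (26) into the double integral for the Airy kernel at $(-x,-y)$. It also gives $|K(x,y)|\le C_Te^{(x+y)/2}$ for $x,y\le T$. By Hadamard's inequality, the Fredholm series for joint counts in intervals bounded above converge. This proves the first claim.

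*Counting bound.* In (27), take $0<s\le1$ and open the contour to the rays $\arg\omega=\pm\pi/3$. The integrand is bounded for $|\omega|\le10$.

For $|\omega|\ge10$, every $v=re^{i\vartheta}$ on the segment from $\omega-s$ to $\omega$ has $|\vartheta|$ in a fixed compact subinterval of $(\pi/4,\pi/2)$. Hence

$$
\operatorname{Re}\frac{v^2}{1-\nu_lv}=r^2\,\frac{\cos2\vartheta-\nu_lr\cos\vartheta}{|1-\nu_lv|^2}\le-\frac{cr^2}{1+\nu_1r}.
$$

Integrating (25) along this segment bounds the integrand by $\exp[-cs|\omega|^2/(1+\nu_1|\omega|)]$. So (27) is at most $C(s^{-3/2}+\nu_1s^{-2})$. Taking $s=1/x$ proves (24). ∎

*Proof of (a).* By the Proposition, $G(H,u)$ and $G(\widetilde H,u)$ are regular with probability tending to one. Equation (22) and Lemmas 4 and 5 give, for every fixed $k$,

$$
\big(D^{2/3}(E_j-E_1)\big)_{j\le k}\longrightarrow(\mathfrak a_j-\mathfrak a_1)_{j\le k}. \tag{28}
$$

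The number of Airy points below $x$ has mean $\frac2{3\pi}x^{3/2}+O(1)$ and variance $O(\log x)$ [17]. Consequently $\mathfrak a_k-(3\pi k/2)^{2/3}\to0$ in probability. A diagonal argument gives (a) with

$$
E_*=E_{k_n}-D^{-2/3}(3\pi k_n/2)^{2/3},
$$

where $k_n\to\infty$ sufficiently slowly. ∎

### State geometry

*Proof of (c).* Apply the Proposition with $B=H-H_*$ and take a union bound over Pauli strings $Q$. With probability tending to one, Cauchy's estimate gives

$$
\|\partial_QG(H,u)\|\le Cu^{-5/2}\qquad\text{for every }Q.
$$

From now on $\gamma_l$ denotes the eigenvalues of $G(H,u)$. For $l\ne j$,

$$
\langle l|\partial_QG|j\rangle=-\gamma_l\gamma_j\langle l|Q|j\rangle,\qquad \gamma_j-\gamma_l=\gamma_j\gamma_l(E_l-E_j). \tag{29}
$$

Using (21), the susceptibility of $|j\rangle$ is therefore at most

$$
\frac{\|\partial_QG\|^2}{\min_{l\ne j}|\gamma_j-\gamma_l|^2}\le\frac{Cu^3}{\min_{l\ne j}|E_l-E_j|^2}.
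$$

Now $u^3\sim n^{15}/D$. By (28), the minimum gap multiplied by $D^{2/3}$ converges to an almost surely positive variable. This proves (c). ∎

*Proof of (b).* Condition on $H$. By (14), the variables

$$
\sqrt D\,\langle l|V_\alpha|j\rangle,\qquad j<l\le k,
$$

have the covariance of independent standard complex Gaussians. They are exactly Gaussian when $V_\alpha$ is a GUE matrix.

When $V_\alpha$ is a copy of $H$, they are sums of independent centered terms. By (21) and (29), each term is bounded by $C\max_a|J_a|\sqrt{Du^3}\le Cn^{-92}$. The multivariate central limit theorem applies. Together with (28), this proves (4) with both sums restricted to $l\le k$.

It remains to control the tail. For $\widetilde H$, on the event $|x_1|\le R/4$,

$$
Y_R\le C\sum_l\max(x_l,R)^{-2}.
$$

Use (24) for $x\le D$ and the trivial count $D$ beyond that. The expectation of the right side is at most

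$$
C\big(R^{-1/2}+\nu_1\log D+D^{-1}\big).
$$

Here $\nu_1\log D\to0$, and $x_1$ is tight. Thus $Y_R(\widetilde H)\to0$ in probability when first $n\to\infty$ and then $R\to\infty$. By Lemma 4, the same holds for $Y_R(H)$.

Put $d_l=D^{2/3}(E_l-E_1)$. For fixed $j$ and $R$, (28) shows that $d_k\ge2d_j+R+1$ with probability arbitrarily close to one when $k$ is large. On that event, (22) gives

$$
\sum_{l>k}(d_l-d_j)^{-2}\le4Y_R(H).
$$

The left side is the conditional mean of the tail of $D^{-1/3}g^{(j)}_{\alpha\alpha}$. Markov's inequality controls this tail, and Cauchy–Schwarz controls the off-diagonal tails. The limiting series converges almost surely because $\mathfrak a_l\sim(3\pi l/2)^{2/3}$. Letting $k\to\infty$ proves (b). ∎

### The examples

Example 3 satisfies (2) directly.

In example 2, with probability tending to one, each of the $n$ dyadic subintervals of $[D^{-1},1]$ contains at least $M/(2n)$ couplings. Order the couplings decreasingly. Outside the lowest interval, $J_a^2/\sum_{b\ge a}J_b^2\le32n/M$. In the lowest interval, $J_a^2\le4D^{-2}$ after normalization. This proves (2).

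In example 1, write $J_a=w_a\eta_a$, with independent standard Gaussians $\eta_a$, $w_a\propto e^{-a/L}$ and $\sum w_a^2=1$. Then $\sum J_a^2\to1$ in probability, so the theorem's limits are unchanged by exact normalization.

With probability tending to one, all $\eta_a^2\le n$, and every block of $L$ consecutive indices has $\sum\eta_a^2\ge L/2$. Hence $J_a^2/\sum_{b\ge a}J_b^2\le2e^2n/L$ for $a\le M-L$. The remaining squared couplings are $O(ne^{-2n})$. This proves (2).

Finally, the edge of example 1 is not pinned. With probability tending to one, its strings are distinct up to sign and none is $\pm I$. Then $\operatorname{tr}H=0$, $\operatorname{tr}H^2\ge1/2$ and $\|H\|\le2\sqrt M$. The inequality

$$
\operatorname{tr}\big[(H-E_1)(E_D-H)\big]\ge0
$$

gives $|E_1|\ge1/(4\sqrt M)$.

The Euclidean length of $\eta$ is independent of its direction, and its logarithm has density at most $C\sqrt M$. Since $E_1$ is proportional to this length,

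$$
\sup_{E\in\mathbb R}\mathbb P\big(|E_1-E|\le M^{-2}\big)\longrightarrow0.
$$

The width $M^{-2}$ is inverse polynomial in $n$, whereas the level spacing is $2^{-2n/3}$.
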